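\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ua}{\underline{a}}

\title{Testing the allometric extension model without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering of two normal populations with unequal covariance matrices can be justified by the allometric extension model, in which the mean difference is a leading eigenvector of both matrices.
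Existing tests of this model need the group labels, which are unavailable in clustering.
We determine how many unlabelled observations are needed to check it.
In dimension $n$, at signal-to-noise ratio $\eta\le1$, and against departures of relative size $\rho$ in operator norm, the answer is $n/\eta^2+(n/\eta+\sqrt n/\eta^4)/\rho^2$ up to constants.
No eigenvalue gap is assumed.
When $\eta$ is fixed and the sample size $m$ satisfies $1\ll n\ll m$, we also find the exact threshold for consistent testing.
It is $\rho^2=(1+1/\iota)n/m$, where $\iota=E[\tanh^2(\eta+\sqrt\eta z)]$ with $z$ standard normal.
The missing labels thus cost a factor $(1+1/\iota)/2$ in sample size, whereas they cost nothing if the covariance matrices are known to be equal.
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Checking the assumption behind spectral clustering}

A standard way to split an unlabelled sample into two groups is to use the signs of its first principal component scores.
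Suppose that we observe $m$ independent copies of
\begin{equation}\label{model}
X=\theta\mu+g^{(\theta)}\in\mathbb R^n,
\end{equation}
where $\theta$ is a uniform random sign, independent of $g^{(1)}\sim\cN_n(0,\Sigma_1)$ and $g^{(-1)}\sim\cN_n(0,\Sigma_2)$.
Spectral methods are well understood for spherical noise \citep{N22,AFW22}, and refinements exist for general covariance matrices \citep{HG25}.
\citet{KGT23} bounded the error of the plain sign rule under the allometric extension model of \citet{F97} and \citet{BFN99}, which requires $\mu$ to be a leading eigenvector of both $\Sigma_1$ and $\Sigma_2$.
This assumption concerns the two groups separately, and the user of a clustering algorithm does not know the groups.
We therefore ask: \emph{can the model be checked from the unlabelled sample, and how large must the sample be?}

The closest earlier works are the test of \citet{BFN99} in fixed dimension and that of \citet{TM23} in high dimension.
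Both are two-sample tests and so use the labels.
\citet{PRV20} test whether a given vector is the leading eigenvector of a single population.
We know of no test of allometric extension without labels, and of no minimax result even with labels.

One could first estimate the mixture, for example by the method of moments \citep{HP15}, and then inspect the estimate.
This is expensive.
If the signal-to-noise ratio $\eta$ is small and the covariance is unknown, even detecting two groups takes order $n/\eta^4$ observations \citep[Proposition 4]{VA17}.
There is also evidence that efficient clustering with an unknown covariance needs about $n^2$ observations \citep{DDW21}.

We show that estimation can be bypassed.
If the model holds, the first principal component carries the group structure, and functions of its scores can stand in for the labels.
If that component shows no group structure, the model is refuted.
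Theorem~\ref{rate} shows that a test built on this idea has optimal sample complexity for every $n$ and $\eta$, and Proposition~\ref{est} shows that estimating the departure from the model can need far more data.
Theorem~\ref{sharp} gives the exact constant in a regime that includes the one in which \citet{KGT23} prove consistency of clustering.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm, $\|\cdot\|_{L^k}$ for the $L^k$ norm, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm.
A symmetric $n\times n$ matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $\gamma_1(A)$ is a unit leading eigenvector.
The standard normal distribution function is $\Phi$, and $x_+=\max\{x,0\}$.
Groups $j=1,2$ correspond to $\theta=1,-1$, and $E_j$ is expectation given group $j$.
In a formula indexed by $j$, the upper sign in $\pm$ or $\mp$ belongs to $j=1$.
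An average over a specified part of the sample is written $\ave$.
The letter $C$ stands for absolute constants, and $O(\cdot)$ refers to the norm when applied to vectors or matrices.
Throughout,
\[
\delta=\sqrt{n/m},\qquad \bar\eta=\min\{\eta,1\}.
\]

\subsection{Organization of the paper}

Section~\ref{sec:2} sets up the testing problem and records the moment identities that we use.
The test and the main theorems are in Section~\ref{sec:3}.
All proofs are collected in Section~\ref{sec:4}, and Section~\ref{sec:5} lists what remains open.

\section{Departure from the allometric extension model}\label{sec:2}

Let $n\ge2$ and $\mu\ne0$, and let $\Sigma_1,\Sigma_2$ be positive definite.
Put
\[
\gamma=\mu/\|\mu\|,\qquad \Lambda=\max_j\lambda_1(\Sigma_j),\qquad A_j=\lambda_1(\Sigma_j)I-\Sigma_j .
\]
We use the signal-to-noise ratio of \citet{KGT23} together with a \emph{defect}:
\[
\snr=\frac{\|\mu\|^2}{\Lambda},\qquad \dft=\frac{\max_j\|A_j\gamma\|}{\Lambda}.
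\]
The defect vanishes exactly when $\gamma$ is a leading eigenvector of both matrices.
Up to a factor of two, it is the distance to the model.

\begin{proposition}\label{dist}
Let $d_*$ be the infimum of $\max_j\|\Sigma_j-\Sigma_j'\|/\Lambda$ over positive definite $\Sigma_1',\Sigma_2'$ having $\gamma$ as a leading eigenvector.
Then $d_*/2\le\dft\le2d_*$.
\end{proposition}

Given $\eta>0$ and $\rho>0$, we test
\[
H_0:\ \dft=0,\ \snr\ge\eta\qquad\text{against}\qquad H_1:\ \dft\ge\rho,\ \snr\ge\eta .
\]
All of $\mu,\Sigma_1,\Sigma_2$ are unknown.
The minimax risk is
\[
\cR=\inf_\psi\Bigl\{\sup_{H_0}E[\psi]+\sup_{H_1}E[1-\psi]\Bigr\},
\]
where $\psi$ ranges over possibly randomized tests based on $X_1,\dots,X_m$.
We write $\cR^{\rm hom}$ for the risk when both hypotheses include $\Sigma_1=\Sigma_2$, and $\cR^{\rm lab}$ for the risk when the labels $\theta_1,\dots,\theta_m$ are also observed.

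\begin{remark}
The usual definition of the model also asks that the leading eigenvalues be simple.
This does not change the risks.
Under $H_0$, replacing $\Sigma_j$ by $(1-\epsilon)\Sigma_j+\epsilon\lambda_1(\Sigma_j)\gamma\gamma^\top$ makes them simple, preserves $\snr$, and changes the law of the sample arbitrarily little.
\end{remark}

We shall examine the data relative to a trial axis $v$, a unit vector.
Let $\Pi=I-vv^\top$, $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$ and $D=(\Sigma_1-\Sigma_2)/2$, and define
\begin{gather*}
Y=\langle v,X\rangle,\qquad a=\langle v,\mu\rangle,\qquad s=v^\top\bar\Sigma v,\qquad d=v^\top Dv,\qquad V=a^2+s,\\
Z=\Pi X,\qquad u=\Pi\mu,\qquad c=\Pi\bar\Sigma v,\qquad b=\Pi Dv,\qquad c_j=c\pm b .
\end{gather*}
We also put $B_j=(s\pm d)I-\Sigma_j$.
Then
\begin{equation}\label{AB}
A_j=B_j-\lambda_n(B_j)I,\qquad \lambda_n(B_j)=-v^\top A_jv,\qquad B_jv=\Pi A_jv=-c_j .
\end{equation}

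\begin{proposition}\label{mom}
In addition to $E[Y]=0$ and $E[Z]=0$, we have
\begin{align}
&E[Y^2]=V,\qquad E[Y^3]=3ad,\qquad E[Y^4]-3V^2=3d^2-2a^4,\label{m1}\\
&E[YZ]=au+c,\qquad E[Y^2Z]=du+2ab,\notag\\
&E[(Y^3-3VY)Z]=3db-2a^3u,\label{m2}\\
&E[ZZ^\top]=\Pi\bar\Sigma\Pi+uu^\top,\qquad E[YZZ^\top]=a\Pi D\Pi+ub^\top+bu^\top.\label{m3}
\end{align}
\end{proposition}

\begin{remark}
The last two identities in \eqref{m2} form a linear system for $(u,b)$ with determinant $3d^2+4a^4$.
Hence unequal variances can never cancel the information that the scores carry about $u$.
\end{remark}

\section{Optimal tests for the allometric extension model}\label{sec:3}

Divide the sample into five parts of size $\lfloor m/5\rfloor$.
Our test has four steps.

\emph{Step 1.}
From part 1, compute $S=\ave(XX^\top)$ and $v=\gamma_1(S)$, the direction used by spectral clustering.
Define $Y$ and $Z$ with this $v$.

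\emph{Step 2.}
Let $F_m$ be the empirical distribution function of $Y$ in part 2.
Fit $\hat F=\frac12\cN(\hat a,\hat s+\hat d)+\frac12\cN(-\hat a,\hat s-\hat d)$, with $\hat a\ge0$ and $|\hat d|<\hat s$, by minimizing
\begin{equation}\label{crit}
\sup_y|\hat F(y)-F_m(y)|+\sum_{l=2}^4\frac{|\int y^l\,d\hat F-\ave(Y^l)|}{\ave(Y^2)^{l/2}}
\end{equation}
to within $m^{-1/2}$.
Reject if $\hat a=0$.
Otherwise put $\hat V=\hat a^2+\hat s$, $J=3\hat d^2+4\hat a^4$, $h_2=Y^2-\hat V$, $h_3=Y^3-3\hat VY$, and
\[
h_u=\frac{3\hat dh_2-2\hat ah_3}{J},\qquad h_b=\frac{2\hat a^3h_2+\hat dh_3}{J},\qquad h_c=Y-\hat ah_u .
\]
If the fit were exact, $h_uZ$, $h_bZ$ and $h_cZ$ would have means $u$, $b$ and $c$.

\emph{Step 3.}
From part 3, compute
\begin{gather*}
M_0=\ave(ZZ^\top),\qquad M_1=\hat a^{-1}\ave\bigl(Y1\{Y^2\le\hat V/\delta^2\}ZZ^\top\bigr),\\
\hat B_j=(\hat s\pm\hat d)\Pi-M_0\mp M_1,\qquad \hat\Lambda=\hat s+\|M_0\| .
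\end{gather*}

\emph{Step 4.}
For a vector statistic $U$ with averages $\bar U$ and $\bar U'$ in parts 4 and 5, let $Q[U]=\langle\bar U,\bar U'\rangle_+^{1/2}$.
This cross-product estimator of $\|E[U]\|$ follows the idea of \citet{CQ10}.
Put
\[
\Delta=Q[h_bZ]+Q[h_cZ]+Q[h_uZ]^2+\max_j\Bigl\{|\lambda_n(\hat B_j)|+\hat a^{-1}Q[h_u\hat B_jZ]\Bigr\}.
\]
Accept $H_0$ if and only if
\begin{equation}\label{accept}
\hat a^2\ge\frac{\bar\eta\hat\Lambda}{8},\qquad Q[h_uZ]\le\hat a,\qquad Q[h_bZ]\le n^{1/4}\hat a^2,\qquad \Delta\le\frac{\rho\hat\Lambda}{100}.
\end{equation}

\begin{theorem}\label{rate}
Define
\begin{gather*}
N=\frac n{\bar\eta^2}+\frac1{\rho^2}\Bigl(\frac n{\bar\eta}+\frac{\sqrt n}{\bar\eta^4}\Bigr),\\
N^{\rm hom}=\frac n{\bar\eta^2}+\frac1{\rho^2}\Bigl(n+\frac{\sqrt n}{\bar\eta^4}\Bigr),\qquad
N^{\rm lab}=\frac1{\rho^2}\Bigl(n+\frac{\sqrt n}{\eta}\Bigr).
\end{gather*}
For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for all $n\ge2$, $\eta>0$ and $0<\rho\le1/4$,
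\[
\cR\le\alpha\quad\text{if }m\ge C_\alpha N,\qquad\qquad \cR\ge1-\alpha\quad\text{if }m\le N/C_\alpha .
\]
The same holds for $(\cR^{\rm hom},N^{\rm hom})$ and for $(\cR^{\rm lab},N^{\rm lab})$.
The test \eqref{accept} attains the upper bound for $\cR$.
With $M_1$ replaced by zero, it attains the one for $\cR^{\rm hom}$.
\end{theorem}

\begin{remark}
The three terms of $N$ have different sources.
The first is the cost of finding the axis.
The second is the cost of excluding a longer principal axis hidden in one of the groups.
The third is the cost of excluding a tilt of $\mu$ away from the axis, which second moments cannot reveal.
Only the second term is affected by heteroscedasticity.
\end{remark}

For fixed $\rho$, we have $N=o(n/\eta^4)$ as $n\to\infty$ and $\eta\to0$.
The next result shows that the model can then be verified although the defect cannot be estimated, even roughly.

\begin{proposition}\label{est}
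Let $n\ge4$, $\eta\le1/100$ and $m=o(n/\eta^4)$.
Among models with $\Sigma_1=\Sigma_2$ and $\snr\ge\eta$, the minimax risk of testing $\dft\le\eta$ against $\dft\ge1/2$ tends to one.
\end{proposition}

If $\eta$ stays away from zero and $n\to\infty$, the hidden axis is the main obstacle, and we can find the constant.
For $z\sim\cN(0,1)$, let
\[
\iota(\eta)=E[\tanh^2(\eta+\sqrt\eta z)],\qquad \iota(\infty)=1 .
\]

\begin{theorem}\label{sharp}
Let $n\to\infty$, $n/m\to0$ and $\eta\to\eta_0\in(0,\infty]$.
Let $\rho=r\sqrt{n/m}$ for a constant $r>0$, and put
\[
\tau=\sqrt{1+1/\iota(\eta_0)} .
\]
Then $\cR\to0$ if $r>\tau$, and $\liminf\cR>0$ if $r<\tau$.
The same holds for $\cR^{\rm lab}$ with $\tau=\sqrt2$.
It holds for $\cR^{\rm hom}$ with $\tau=1$, and this last threshold is unchanged if the labels are observed.
\end{theorem}

\begin{remark}\label{idea}
The value $\tau=1$ is the classical threshold for detecting a spike added to the identity matrix \citep{BBP05,OMH13,PWBM18}.
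Here the remaining eigenvalues are arbitrary under both hypotheses, and a bound on the largest sample eigenvalue alone loses a factor of two.
We use instead the \emph{average of the in-sample and out-of-sample Rayleigh quotients} of the leading sample eigenvector (Lemma~\ref{avg}).
Out-of-sample Rayleigh quotients were used for covariance estimation by \citet{L16}.
\end{remark}

Taking $\eta_0=\infty$ answers our question in the regime where \citet{KGT23} show that every observation is clustered correctly.

\begin{corollary}
Suppose that $m\to\infty$ with $n/m\to0$, $(\log m)/n\to0$ and $n/\eta=O(1)$, and fix $\epsilon\in(0,1)$.
With or without labels, the allometric extension model can be tested consistently against $\dft\ge(1+\epsilon)\sqrt{2n/m}$, but not against $\dft\ge(1-\epsilon)\sqrt{2n/m}$.
\end{corollary}

\section{Proofs}\label{sec:4}

We argue along arbitrary sequences of parameters and pass to subsequences freely.
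In particular, for Theorem~\ref{rate} it suffices to show that the risk tends to $0$ if $m/N\to\infty$ and to $1$ if $m/N\to0$.
When we condition on part of the sample, we treat the quantities computed from it as deterministic sequences obeying the established bounds, with $O,o$ in place of $O_P,o_P$.

\subsection{Proof of Proposition~\ref{dist}}

If $\Sigma_j'\gamma=\lambda_1(\Sigma_j')\gamma$, Weyl's inequality gives $\|A_j\gamma\|\le2\|\Sigma_j-\Sigma_j'\|$.
Conversely, let $\Pi_\gamma=I-\gamma\gamma^\top$.
Every symmetric $A$ satisfies
\begin{equation}\label{compress}
\|A-\Pi_\gamma A\Pi_\gamma\|=\|A\gamma\gamma^\top+\gamma\gamma^\top A\Pi_\gamma\|\le2\|A\gamma\| .
\end{equation}
The matrix $\Sigma_j'=\lambda_1(\Sigma_j)\gamma\gamma^\top+\Pi_\gamma\Sigma_j\Pi_\gamma$ is admissible, and $\Sigma_j'-\Sigma_j=A_j-\Pi_\gamma A_j\Pi_\gamma$.
\qed

\subsection{Proof of Proposition~\ref{mom}}

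In group $j$, the pair $(Y,Z)$ is normal with mean $\pm(a,u)$, variances $s\pm d$ and $\Pi\Sigma_j\Pi$, and covariance $c_j$.
This gives \eqref{m1}.
Let $q$ be a polynomial and $h$ a smooth function whose derivatives grow at most polynomially.
Gaussian integration by parts gives
\begin{equation}\label{ibp}
E_j[h(Y)q(Z)]=\sum_{l\ge0}\frac1{l!}E_j[h^{(l)}(Y)]\,E_j[\partial_{c_j}^{\,l}q(Z)],
\end{equation}
where $\partial_{c_j}=\langle c_j,\nabla\rangle$.
Taking $q$ linear and averaging over $j$, we obtain
\[
E[h(Y)Z]=E[\theta h(Y)]u+E[h'(Y)]c+E[\theta h'(Y)]b .
\]
Since $E[\theta Y]=a$, $E[\theta Y^2]=d$ and $E[\theta Y^3]=a^3+3as$, this yields \eqref{m2}.
Taking $q$ quadratic and $h(y)=1$ or $h(y)=y$ yields \eqref{m3}.
\qed

\subsection{Proof of the upper bounds in Theorem~\ref{rate}}\label{sec:up}

The procedure is scale invariant, so let $\Lambda=1$.
The assumption $m/N\to\infty$ means that
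\begin{equation}\label{regime}
\delta=o(\bar\eta),\qquad \delta=o(\rho\sqrt{\bar\eta}),\qquad n^{1/4}m^{-1/2}=o(\rho\bar\eta^2).
\end{equation}
In the homoscedastic case, the second condition is replaced by $\delta=o(\rho)$.
We use two lemmas, which are proved in the next subsection.

\begin{lemma}\label{pca}
If $\delta\to0$, then $\|u\|\le1+o_P(1)$.
Under $H_0$, moreover,
\[
\|u\|^2+v^\top A_jv=O_P(\delta^2/\bar\eta),\qquad \|(A_1+A_2)v\|=O_P(\delta).
\]
\end{lemma}

Condition on $v$.
Exchanging the names of the groups if necessary, assume that $a\ge0$.
Assume also that either $a=O(1)$ or $a\to\infty$.

\begin{lemma}\label{fit}
We have $\hat s-s=o_P(1)$ and $\hat V-V=O_P(m^{-1/2}(1+a))$.
If $a=O(1)$, then $\hat a^4-a^4=O_P(m^{-1/2})$.
If $a>0$, then, with $\ua=\min\{a,1\}$ and $\zeta=m^{-1/2}\ua^{-4}$,
\[
\hat a-a=O_P(\zeta\ua),\qquad |\hat s-s|+|\hat d-d|=O_P(\zeta\ua^2).
\]
\end{lemma}

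The vector $Z$ has bounded sub-gaussian norm.
Bernstein's inequality and a net argument \citep[Sections 2.8 and 4.4]{V18} give $M_0=E[ZZ^\top]+O_P(\delta)$.
As $s+\|\Pi\bar\Sigma\Pi\|\ge\|\bar\Sigma\|\ge1/2$, it follows that $1/3\le\hat\Lambda\le4$ with probability tending to one.

If $a^2=o(\bar\eta)$, then $\hat a^2=o_P(\bar\eta)$, and the test rejects with probability tending to one.
This case does not arise under $H_0$, where $\|u\|^2=o(\bar\eta)$ and $a^2+\|u\|^2\ge\eta$.
We may therefore assume that $\bar\eta=O(a^2)$, so that
\begin{equation}\label{zeta}
n^{1/4}\zeta=o(\rho).
\end{equation}
Now condition on part 2 as well.

\medskip\noindent\emph{The vector statistics.}
Let $e=3(V-\hat V)(au+c)$.
By \eqref{m2},
\begin{align*}
J\,E[h_uZ]&=(3\hat dd+4\hat aa^3)u+6(\hat da-\hat ad)b-2\hat ae,\\
J\,E[h_bZ]&=(3\hat dd+4\hat a^3a)b+2(\hat a^3d-\hat da^3)u+\hat de,\\
E[h_cZ]-c&=(a-\hat a)u-\hat a(E[h_uZ]-u).
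\end{align*}
Put $\xi=\|u\|/a+\|b\|/a^2$.
We claim that
\begin{equation}\label{bias}
\begin{aligned}
E[h_uZ]-u&=O(\ua\zeta(1+\xi)),&\qquad \|h_u\|_{L^4}&=O(\ua^{-3}),\\
E[h_xZ]-x&=O(\ua^2\zeta(1+\xi)),& \|h_x\|_{L^4}&=O(\ua^{-2})\qquad(x=b,c).
\end{aligned}
\end{equation}

Suppose first that $a=O(1)$, and let $\kappa=a^2+|d|$.
By Lemma~\ref{fit}, $J$ is of order $\kappa^2$, and the first coefficient in each of the first two identities is $J(1+O(\zeta))$.
Furthermore,
\[
\hat da-\hat ad=O(\zeta a\kappa),\qquad \hat a^3d-\hat da^3=O(\zeta a^3\kappa),\qquad e=O(\zeta a^4).
\]
Since $\kappa\ge a^2$, $\hat d=O(\kappa)$, and $h_2,h_3$ are bounded in $L^4$, \eqref{bias} follows.

Suppose next that $a\to\infty$.
Then $J\sim4a^4$ and $e=O(\zeta a^2)$.
The biases of $h_uZ$ and $h_bZ$ are $O(\zeta/a)$, and hence that of $h_cZ$ is $O(\zeta)$.
Both $Y$ and $h_2$ are $O(a)$ in $L^8$, and $h_3=Yh_2-2\hat VY$.
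Thus $h_u$ and $h_b$ are bounded in $L^4$.
So is
\[
h_c=\Bigl(1-\frac{4\hat a^2\hat V}{J}\Bigr)Y+\frac{(2\hat a^2Y-3\hat a\hat d)h_2}{J},
\]
because the first bracket is $O(a^{-2})$.
This proves \eqref{bias}.

If $U$ has mean $x$ and covariance matrix at most $\sigma^2I$, then $\langle\bar U,\bar U'\rangle$ has mean $\|x\|^2$ and variance at most $C(\sigma^2\|x\|^2/m+n\sigma^4/m^2)$.
Hence
\begin{equation}\label{Q}
Q[U]=\|x\|+O_P(\sigma n^{1/4}m^{-1/2}).
\end{equation}
For $U=h(Y)Z$ we can take $\sigma=C\|h\|_{L^4}$.
Consequently, for any matrix $M=O_P(1)$ independent of parts 4 and 5,
\begin{equation}\label{Qerr}
\begin{aligned}
Q[h_uMZ]&=\|Mu\|+O_P(\ua\zeta(n^{1/4}+\xi)),\\
Q[h_xZ]&=\|x\|+O_P(\ua^2\zeta(n^{1/4}+\xi))\qquad(x=b,c).
\end{aligned}
\end{equation}
When $\xi=O(n^{1/4})$, these errors are $o_P(\rho\ua)$ and $o_P(\rho\ua^2)$ by \eqref{zeta}.

\medskip\noindent\emph{The matrix statistics.}
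Let $\tilde Y=Y1\{Y^2\le\hat V/\delta^2\}$.
For a unit vector $x$ and $l\ge2$,
\[
\bigl|E[(Y-\tilde Y)\langle x,Z\rangle^2]\bigr|\le C\delta\sqrt V,\qquad
E\bigl|\tilde Y\langle x,Z\rangle^2\bigr|^l\le l!\,CV\,(C\sqrt V/\delta)^{l-2}.
\]
Bernstein's inequality and a net argument give $\hat aM_1=E[YZZ^\top]+O_P(\delta\sqrt V)$.
Here $\delta\sqrt V/a=O(\delta/\sqrt{\bar\eta})=o(\rho)$.
Since $B_j=(s\pm d)\Pi-\Pi\Sigma_j\Pi-vc_j^\top-c_jv^\top$, we deduce from \eqref{m3} that
\begin{equation}\label{Berr}
\|\hat B_j-B_j\|\le5\|b\|+\|c\|+\|u\|^2+o_P(\rho)\qquad\text{if }\|u\|\le2a .
\end{equation}
In the homoscedastic case, $D=0$ and $M_1$ is omitted, so \eqref{Berr} needs only $\delta=o(\rho)$ and \eqref{zeta}.

\medskip\noindent\emph{The null hypothesis.}
By Lemma~\ref{pca} and \eqref{regime}, $\|u\|^2$ is both $o(\bar\eta)$ and $o(\rho)$.
Also $\|A_jv\|^2\le v^\top A_jv=O(\delta^2/\bar\eta)$, so $\|A_jv\|$ is both $o(\rho)$ and $o(n^{1/4}\bar\eta)$.
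In the homoscedastic case, the same conclusion follows from $\|A_jv\|=O(\delta)$.
By \eqref{AB}, these two bounds pass to $b$, $c$ and $B_j-A_j$.
Hence $\xi=o(n^{1/4})$, and the first three conditions in \eqref{accept} hold with probability tending to one.

By \eqref{Berr}, $\hat B_j=A_j+o_P(\rho)$, and so $\lambda_n(\hat B_j)=o_P(\rho)$.
Because $\hat B_jv=0$ and $A_j\mu=0$, we have $\hat B_ju=(\hat B_j-A_j)\mu=o_P(\rho a)$.
Now \eqref{Qerr} gives $\Delta=o_P(\rho)$, and the test accepts with probability tending to one.

\medskip\noindent\emph{The alternative hypothesis.}
If $\xi/n^{1/4}\to\infty$, then \eqref{Qerr} gives
\[
Q[h_uZ]/\hat a+Q[h_bZ]/\hat a^2=\xi(1+o_P(1)),
\]
which is incompatible with \eqref{accept}.
If $\xi=O(n^{1/4})$ and $\|u\|>2a$, the second condition in \eqref{accept} fails with probability tending to one.
In the remaining case, \eqref{Qerr} and \eqref{Berr} give $\|\hat B_j-B_j\|\le5\Delta+o_P(\rho)$.
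By \eqref{AB},
\begin{equation}\label{sound}
\begin{aligned}
\|A_j\gamma\|&\le\|B_j\gamma\|+|\lambda_n(B_j)|\\
&\le\|\hat B_ju\|/a+|\lambda_n(\hat B_j)|+2\|\hat B_j-B_j\|\le11\Delta+o_P(\rho).
\end{aligned}
\end{equation}
Thus $\Delta\ge\rho/11-o_P(\rho)$, and the last condition in \eqref{accept} fails with probability tending to one.

\medskip\noindent\emph{Observed labels.}
The within-group sample covariance matrices from parts 1 to 3 give estimates $\hat A_j=A_j+O_P(\delta)$, and they estimate $\Lambda$ to the same accuracy.
The vector $\theta X$ has mean $\mu$ and covariance $\bar\Sigma$.
By \eqref{Q}, $Q[\theta X]$ and $Q[\theta\hat A_jX]$ estimate $\|\mu\|$ and $\|\hat A_j\mu\|$ to within $O_P(n^{1/4}m^{-1/2})$.
If $m/N^{\rm lab}\to\infty$, this error is $o_P(\rho\|\mu\|)$, and $\delta=o(\rho)$.
We thus estimate $\dft$ to within $o_P(\rho)$, and we reject if the estimate exceeds $\rho/2$.
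\qed

\subsection{Proofs of Lemmas~\ref{pca} and \ref{fit}}

\begin{proof}[Proof of Lemma~\ref{pca}]
Write $S=\tilde\mu\tilde\mu^\top+\tilde\Sigma$, where $\tilde\mu$ and $\tilde\Sigma$ are the sample mean and covariance of $\theta X$ in part 1.
Then $\tilde\mu=\mu+O_P(\delta)$ and $\tilde\Sigma=\bar\Sigma+O_P(\delta)$.
From $\|\tilde\mu\|^2\le v^\top Sv\le\langle\tilde\mu,v\rangle^2+\|\tilde\Sigma\|$ we get $\|\Pi\tilde\mu\|^2\le1+o_P(1)$, which proves the first claim.

Assume $H_0$.
Let $\Sigma=\bar\Sigma+\mu\mu^\top$, $\bar A=(A_1+A_2)/2$ and $z=\Pi_\gamma v$, so that $\|u\|=\|\mu\|\|z\|$.
Then $\lambda_1(\Sigma)I-\Sigma=\bar A+\|\mu\|^2\Pi_\gamma$; compare \citet[Proposition 1]{KGT23}.
Since $Sv=\lambda_1(S)v$,
\[
\beta:=\|(\bar A+\|\mu\|^2I)z\|\le2\|S-\Sigma\|=O_P(\delta(1+\|\mu\|)).
\]
The eigenvalues of $\bar A$ lie in $[0,1]$.
Therefore $\|z\|\le\beta/\|\mu\|^2$ and $\|\bar Av\|\le\beta/(1+\|\mu\|^2)$.
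Finally, $\|u\|^2+v^\top\bar Av\le\beta\|z\|\le\beta^2/\|\mu\|^2$, and $v^\top A_jv\le2v^\top\bar Av$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fit}]
Let $F$ be the distribution function of $Y$.
By the Dvoretzky--Kiefer--Wolfowitz and Chebyshev inequalities, \eqref{crit} is $O_P(m^{-1/2})$ at $F$, and hence at $\hat F$.
So, for some $\epsilon=O_P(m^{-1/2})$, we have $\sup|\hat F-F|\le\epsilon$, and the $l$th moments of $\hat F$ and $F$ differ by at most $\epsilon V^{l/2}$ for $l=2,3,4$.

Suppose that $a=O(1)$.
Then $\hat V-V=O(\epsilon)$.
Put $\bar a=(\hat a+a)/2$, $\bar d=(\hat d+d)/2$ and $t=4\bar a(\hat a^2+a^2)$, so that $8\bar a^3\le t\le16\bar a^3$.
By \eqref{m1},
\[
\bar d(\hat a-a)+\bar a(\hat d-d)=O(\epsilon),\qquad -t(\hat a-a)+6\bar d(\hat d-d)=O(\epsilon).
\]
The determinant of this system is at least $6\bar d^2+8\bar a^4$.
Solving it gives $\bar a^3|\hat a-a|+\bar a^2|\hat d-d|=O(\epsilon)$, which is trivially true if $\bar a=0$.
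All the claims follow, because $\hat s-s=\hat V-V-(\hat a^2-a^2)$.

Suppose that $a\to\infty$.
The variance of $Y^2$ is $3d^2+4a^2s+2s^2=o(V^2)$, and so it is also $o_P(V^2)$ under $\hat F$.
Hence $\hat s=o_P(a^2)$ and $\hat a/a\to1$ in probability.
Put $\sigma_j^2=s\pm d\le1$ and $\hat\sigma_j^2=\hat s\pm\hat d$, and let
\[
\omega=\max_j\frac{|\hat a-a|+|\hat\sigma_j-\sigma_j|}{\sigma_j}.
\]
Evaluate $2(\hat F-F)$ at $y=\pm a+\sigma_jx$ for $x\in\{-1,1\}$.
The $j$th components contribute
\[
\Phi\Bigl(\frac{\pm(a-\hat a)+\sigma_jx}{\hat\sigma_j}\Bigr)-\Phi(x).
\]
The other components contribute $\Phi(\hat x')-\Phi(x')$, where $\hat x'$ and $x'$ diverge in the same direction.
This second contribution is $o_P(1)$, so $\omega=o_P(1)$.
It follows that $\hat x'/x'=1+O(\omega)$, and the second contribution is in fact $o_P(1)\,\omega$.
For some $j$ and $x$, the first contribution is at least $\omega/C$ in absolute value.
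Hence $\omega=O_P(m^{-1/2})$, which implies the claims.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{rate} and \ref{sharp}}

We use the second moment method \citep{IS03}.
Let $w,w'$ be independent unit vectors in a coordinate subspace of dimension $p\ge n/3$, whose coordinates are independent uniform signs divided by $\sqrt p$.
Their inner product $R$ satisfies $E[e^{xR}]\le e^{x^2/(2p)}$.
Consequently,
\begin{equation}\label{R}
E[e^{xR^2}]\le(1-2x/p)^{-1/2}\ \ (0\le x<p/2),\qquad E[e^{x|R|}]\to1\ \ (x=o(\sqrt p)).
\end{equation}
For densities $f_0$ and $f_w$ of one observation, put $\cK=\int f_wf_{w'}/f_0$.
The likelihood ratio of $E_w[f_w^{\otimes m}]$ to $f_0^{\otimes m}$ has second moment $E[\cK^m]$.
If this tends to one, the total variation distance tends to zero.
If it is bounded, the Cauchy--Schwarz inequality excludes a consistent test.
We use three constructions.
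The first adapts the spiked calculation of \citet{PWBM18}.
The second holds the total covariance fixed, as in \citet{VA17}.

\medskip\noindent\emph{(a) A hidden axis.}
Let $e_1$ be the first coordinate vector, $w\perp e_1$, $\rho_1=\rho/(1-\rho)\le1/3$, $|\rho_2|\le\rho_1$, and $\mu=ae_1$ with $a^2=\eta(1+\rho_1)$.
Let $f_0$ correspond to $\Sigma_j=I$, and $f_w$ to $\Sigma_j=I+\rho_jww^\top$.
These belong to $H_0$ and $H_1$, respectively.

Given the first coordinate $y$, group $j$ has probability $\pi_j=(1\pm T)/2$, where $T=\tanh(ay)$.
Here $E[T]=0$ and $E[T^2]=\iota:=\iota(a^2)$.
Integrating out the other coordinates and expanding in powers of $R^2$, we get
\[
\cK=E\sum_{j,k}\frac{\pi_j\pi_k}{\sqrt{1-\rho_j\rho_kR^2}}
\le1+\frac{R^2}{8}\bigl\{(\rho_1+\rho_2)^2+\iota(\rho_1-\rho_2)^2\bigr\}+\rho_1^4R^4 .
\]
The choice $\rho_2=\rho_1(\iota-1)/(\iota+1)$ gives
\begin{equation}\label{Ka}
\cK\le\exp\Bigl\{R^2\Bigl(\frac{\rho_1^2}{2\tau_*^2}+\rho_1^4\Bigr)\Bigr\},\qquad \tau_*^2=1+\frac1\iota .
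\end{equation}
If the labels are observed, the same calculation applies with $T=\theta$ and gives $\tau_*^2=2$.
The choice $\rho_2=\rho_1$ gives \eqref{Ka} with $\tau_*=1$, with or without labels.

In the setting of Theorem~\ref{sharp} with $r<\tau$, \eqref{R} and \eqref{Ka} give $\limsup E[\cK^m]\le(1-r^2/\tau^2)^{-1/2}$.
This proves all the lower bounds in that theorem.

In general, $\iota\le C\bar\eta$ because $|\tanh x|\le|x|$.
Hence $\cR\to1$ if $m=o(n/(\bar\eta\rho^2))$ and $\rho^2=O(\bar\eta)$.
All three risks tend to one if $m=o(n/\rho^2)$.

\medskip\noindent\emph{(b) A tilted mean.}
Let $\Sigma_0=\diag(1,\frac12,\dots,\frac12)$, $\phi=4\rho\le1$ and $w\perp e_1$.
Take $\mu=\sqrt\eta e_1$ for $f_0$ and $\mu=\sqrt\eta(e_1+\phi w)$ for $f_w$.
In the second case,
\[
\|\Pi_\gamma\Sigma_0\gamma\|=\frac{\phi}{2(1+\phi^2)}\ge\rho .
\]
For the labelled problem, take $\Sigma_j=\Sigma_0$.
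Then $\cK=\exp(2\eta\phi^2R)$, so $\cR^{\rm lab}\to1$ if $m=o(\sqrt n/(\eta\rho^2))$.

For the unlabelled problems, assume that $\eta\le1/100$ and take $\Sigma_j=\Sigma_0-\mu\mu^\top$.
Again $f_0$ belongs to $H_0$ and $f_w$ to $H_1$.
After multiplication by $\Sigma_0^{-1/2}$, an observation has the law of $\theta\beta+\cN_n(0,I-\beta\beta^\top)$, where $\beta$ is $\beta_0=\sqrt\eta e_1$ or $\beta_w=\sqrt\eta(e_1+\sqrt2\phi w)$.
By Mehler's formula, its density relative to $\cN_n(0,I)$ is
\[
\ell_\beta(x)=\sum_{l\ge0}\frac{E[H_l(\theta)]}{l!}\|\beta\|^lH_l\Bigl(\frac{\langle\beta,x\rangle}{\|\beta\|}\Bigr),
\]
where $H_l$ are the monic Hermite polynomials.
We have $E[H_l(\theta)]=0$ for $l=1,2,3$, and $H_l(1)^2\le2\,l!$ by Cram\'er's inequality.
Thus, under $\cN_n(0,I)$,
\begin{equation}\label{k}
E[\ell_\beta\ell_{\beta'}]=k(\langle\beta,\beta'\rangle),\qquad k(x)=1+\sum_{l\ge4}k_lx^l,\qquad 0\le k_l\le2 .
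\end{equation}
Multiplying the $l$th Hermite component by $3^{-l/2}$ is a contraction from $L^2$ to $L^4$ \citep[Chapter 5]{J97}.
Therefore
\[
\|\ell_{\beta_w}-\ell_{\beta_0}\|_{L^4}^2\le\|\ell_{\sqrt3\beta_w}-\ell_{\sqrt3\beta_0}\|_{L^2}^2
=k(3\eta(1+2\phi^2))-k(3\eta)\le C\eta^4\rho^2 .
\]
The explicit density shows that $\ell_{\beta_0}(x)\ge\exp\{-\eta(x_1^2+1)\}$, so $\|1/\ell_{\beta_0}\|_{L^2}\le C$.
By the Cauchy--Schwarz inequality, $\chi:=\int(f_w-f_0)^2/f_0\le C\eta^4\rho^2$.

The first coordinate has the same law under $f_0$ and $f_w$.
Under $f_0$, the other whitened coordinates are standard normal and independent of it.
Hence $f_w/f_0-1$ is a function of $(x_1,\langle w,x\rangle)$ with conditional mean zero given $x_1$.
Its Hermite expansion in $\langle w,x\rangle$ gives $\cK=1+\sum_{l\ge1}\chi_lR^l$, where $\chi_l\ge0$ and $\sum\chi_l=\chi$.
So $\cK\le e^{\chi|R|}$.
By \eqref{R}, $\cR$ and $\cR^{\rm hom}$ tend to one if $m=o(\sqrt n/(\eta^4\rho^2))$.

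\medskip\noindent\emph{(c) A hidden mean.}
Let $\Sigma_1=\Sigma_2=\Sigma_*:=\diag(I_{\lfloor n/2\rfloor},\frac12I_{\lceil n/2\rceil})$ and $\mu=\sqrt\eta w$.
The defect is $0$ if $w$ is drawn from the first block, and $1/2$ if it is drawn from the second.
In either case, with $f_0$ the density of $\cN_n(0,\Sigma_*)$,
\[
\cK=\cosh(\eta\,w^\top\Sigma_*^{-1}w')\le e^{2\eta^2R^2}.
\]
If $m=o(n/\eta^2)$, both mixtures approach $f_0^{\otimes m}$ in total variation, so $\cR$ and $\cR^{\rm hom}$ tend to one.

\medskip
Now let $m/N\to0$.
If $\eta>1/100$, or if $n/(\bar\eta\rho^2)$ is the largest term of $N$, then $N=O(n/(\bar\eta\rho^2))$ and $\rho^2=O(\bar\eta)$, so (a) applies.
Otherwise (b) or (c) applies, according to which term is largest.
The same division into cases handles $N^{\rm hom}$, while (a) and (b) handle $N^{\rm lab}$.
\qed

\subsection{Proof of Proposition~\ref{est}}

In construction (c), take $\Sigma_j=\Sigma_*-\mu\mu^\top$ instead.
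Then $\snr=\eta$, and the defect is $\eta$ for the first block and $1/2+\eta$ for the second.
By \eqref{k}, $\cK\le1+C\eta^4R^4$ in both cases.
The conclusion follows from \eqref{R}.
\qed

\subsection{Proof of the upper bounds in Theorem~\ref{sharp}}

We need two more lemmas, which are proved in the last subsection.
The first shows that the group variances are least favourable when they are equal.
The second is the estimate announced in Remark~\ref{idea}.

\begin{lemma}\label{tanh}
If $a\ge\sqrt\eta$, $0<\sigma\le1$ and $z\sim\cN(0,1)$, then
\[
E\bigl[\{1-\tanh(\sqrt\eta(a+\sigma z))\}^2\bigr]\le1-\iota(\eta).
\]
\end{lemma}

\begin{lemma}\label{avg}
Let $p\to\infty$, $p/m\to0$ and $0\le t=O(1)$.
Let $\Xi_1,\dots,\Xi_m$ be iid centred symmetric $p\times p$ matrices such that, uniformly over unit vectors $x$ and $y$,
\[
\|x^\top\Xi_1x\|_{\psi_1}=O(1),\qquad E[(x^\top\Xi_1x)(y^\top\Xi_1y)]=2t\langle x,y\rangle^2+o(1).
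\]
Let $G$ be a deterministic symmetric matrix of arbitrary norm.
Let $\hat G=G+(mp)^{-1/2}\sum_i\Xi_i+o_P(1)$ be symmetric, and put $w=\gamma_1(\hat G)$.
Then
\[
\lambda_1(G)-o_P(1)\le\frac{\lambda_1(\hat G)+w^\top Gw}{2}\le\lambda_1(G)+\sqrt t+o_P(1).
\]
\end{lemma}

Let $\Lambda=1$ and $\epsilon=r-\tau>0$.
Fix $\eta'\in(0,\eta_0)$ such that $\sqrt{1+1/\iota(\eta')}\le\tau+\epsilon/4$.
Put $K=\min\{n,1/\delta\}^{1/10}$, $m_0=\lceil m/K^2\rceil$ and $\rho_0=K^2\delta$.
Then
\begin{equation}\label{pilot}
m_0=o(m),\qquad m_0\rho_0^2/n\to\infty,\qquad \rho_0^2+n^{1/4}m_0^{-1/2}=o(\delta).
\end{equation}
Set aside a pilot sample and a validation sample, each of size $m_0$.
The rest is the main sample.

\medskip\noindent\emph{The pilot stage.}
Apply the test \eqref{accept} to the pilot sample, with $(m_0,\rho_0)$ in place of $(m,\rho)$.
Reject if it rejects, if $Q[h_uZ]^2>\rho_0^2\hat\Lambda$, or if $\hat a^2<\eta'(\hat s+|\hat d|)$.
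By Section~\ref{sec:up}, none of these occurs under $H_0$, with probability tending to one.

Condition on $v$.
The analysis of the alternative in Section~\ref{sec:up}, in particular \eqref{Qerr}, \eqref{Berr} and \eqref{sound}, gives a dichotomy along subsequences.
Either we reject with probability tending to one, or
\begin{equation}\label{local}
\begin{gathered}
\|u\|+\|c_j\|+|\lambda_n(B_j)|=O(\rho_0),\qquad \hat B_j=B_j+O_P(\rho_0),\\
s+|d|=1+o(1),\qquad a^2\ge\eta'-o(1).
\end{gathered}
\end{equation}
Assume \eqref{local}.
By Lemma~\ref{fit}, $(\hat a,\hat s,\hat d)$ has error $o_P(\delta)$.
The remaining steps are applied to the data divided by $(\hat s+|\hat d|)^{1/2}$.
This factor tends to one, and we keep the same notation.

We have $\gamma=v+u/a+O(\rho_0^2)$, so $B_j\gamma=-c_j+\hat B_ju/\hat a+o_P(\delta)$.
By \eqref{bias}, \eqref{Q} and \eqref{pilot}, the pilot statistic
\[
Q_j=Q\bigl[(h_c\pm h_b)Z-\hat a^{-1}h_u\hat B_jZ\bigr]
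\]
equals $\|B_j\gamma\|+o_P(\delta)$.

Regard $G_j=-\Pi B_j\Pi/\delta$ as a matrix on $v^\perp$, which has dimension $p=n-1$.
Under $H_0$, \eqref{AB} and Lemma~\ref{pca} give
\begin{equation}\label{G0}
\|B_j\gamma\|=v^\top A_jv=o(\delta),\qquad \lambda_1(G_j)\le v^\top A_jv/\delta=o(1).
\end{equation}
In general, a unit vector $x\perp\gamma$ has $\langle x,v\rangle=O(\rho_0)$, and hence
\[
x^\top B_jx=x^\top\Pi B_j\Pi x-2\langle x,v\rangle\langle x,c_j\rangle\ge-\delta\lambda_1(G_j)_+-o(\delta).
\]
Combining this with \eqref{AB} and \eqref{compress}, we obtain
\begin{equation}\label{G1}
\|A_j\gamma\|\le3\|B_j\gamma\|+\delta\lambda_1(G_j)_++o(\delta).
\end{equation}
It remains to estimate $\lambda_1(G_j)$.
Condition on the pilot sample.

\medskip\noindent\emph{Substitutes for the labels.}
Let $T=\tanh(\sqrt{\eta'}\,Y)$, let $\hat E$ denote expectation for $(\theta,Y)$ under the fitted mixture, and put
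\[
f_j=1\pm\frac{T-\hat E[T]}{\hat E[\theta T]} .
\]
Lemma~\ref{tanh}, applied in each group, and continuity give $E[(\theta-T)^2]\le1-\iota(\eta')+o(1)$.
Hence $E[\theta T]\ge\iota(\eta')/2-o(1)$.
Comparing $T$ with the best affine predictor of $\theta$ from $T$ gives
\[
\frac{E[\theta T]^2}{\operatorname{Var}(T)}\ge\iota(\eta')-o(1).
\]
The normal expectation of a smooth function with bounded derivatives is Lipschitz in the mean and the variance.
So $f_j$, as a function of $Y$, is bounded together with each of its derivatives, and
\begin{equation}\label{f}
E_k[f_j]=2\cdot1\{k=j\}+o(\delta),\qquad t:=E[f_j^2]\le1+\frac1{\iota(\eta')}+o(1).
\end{equation}

\medskip\noindent\emph{The main stage.}
Let $\Gamma_k=\Pi\Sigma_k\Pi$, and let $\Gamma$ be the one of $\Gamma_1,\Gamma_2$ that belongs to the group of $X$.
Write $f_jZZ^\top=f_j\Gamma+\Xi'$.
The average of $f_j\Gamma$ over the main sample is a combination of $\Gamma_1$ and $\Gamma_2$ whose coefficients are scalar averages.
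By \eqref{f}, it equals $\Gamma_j+o_P(\delta)$.
By \eqref{ibp} and \eqref{local}, $E[\Xi']=O(\rho_0^2)$, and, uniformly over unit vectors $x,y\in v^\perp$,
\[
E[(x^\top\Xi'x)(y^\top\Xi'y)]=\sum_{k=1}^2E_k[f_j^2]\,(x^\top\Gamma_ky)^2+o(1).
\]

We make this covariance isotropic by adding artificial noise.
Let $\hat\Gamma_1$ and $\hat\Gamma_2$ be the pilot matrices $M_0+M_1$ and $M_0-M_1$ with their eigenvalues clipped to $[0,1]$.
Then $\hat\Gamma_k=\Gamma_k+o(1)$.
For each observation, generate an independent centred Gaussian symmetric matrix $\Xi''$ on $v^\perp$ with
\[
E[(x^\top\Xi''x)(y^\top\Xi''y)]=\sum_{k=1}^2\hat E_k[f_j^2]\bigl\{\langle x,y\rangle^2-(x^\top\hat\Gamma_ky)^2\bigr\}.
\]
Such a matrix exists, because $\tr(M^2)\ge\tr(\hat\Gamma_kM\hat\Gamma_kM)$ for every symmetric $M$.
From the main sample, compute
\[
\hat G_j=\delta^{-1}\bigl\{\ave(f_jZZ^\top+\Xi'')-(\hat s\pm\hat d)\Pi\bigr\}
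\]
as a matrix on $v^\perp$, and let $w_j=\gamma_1(\hat G_j)$.

Lemma~\ref{avg} applies with $\Xi=\Xi'-E[\Xi']+\Xi''$.
The normalization differs from that of the lemma by a factor $1+o(1)$, which is harmless because the normalized sum is $O_P(1)$ by Bernstein's inequality and a net argument.
From the validation sample, compute
\[
\delta^{-1}\bigl\{\ave(f_j\langle w_j,Z\rangle^2)-(\hat s\pm\hat d)\bigr\}=w_j^\top G_jw_j+o_P(1).
\]
Let $L_j$ be the mean of this number and $\lambda_1(\hat G_j)$.
By Lemma~\ref{avg} and \eqref{f},
\[
\lambda_1(G_j)-o_P(1)\le L_j\le\lambda_1(G_j)+\tau+\epsilon/4+o_P(1).
\]

Reject if $Q_j>\epsilon\delta/20$ or $L_j>\tau+\epsilon/2$ for some $j$.
By \eqref{G0}, the type I error tends to zero.
Under $H_1$, choose $j$ with $\|A_j\gamma\|\ge(r-o(1))\delta$.
If $\|B_j\gamma\|>\epsilon\delta/10$, then $Q_j$ rejects with probability tending to one.
Otherwise \eqref{G1} gives $\lambda_1(G_j)\ge\tau+7\epsilon/10-o(1)$, and $L_j$ does so.

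For the other two risks, take any $\eta'\in(0,\eta_0)$.
With labels, the pilot sample shows which group has positive mean along $v$, and we use $f_j=1\pm\theta$, for which $t=2$.
In the homoscedastic case, $\Gamma_1=\Gamma_2$, and we use $f_j=1$, for which $t=1$.
The rest of the proof is unchanged.
\qed

\subsection{Proofs of Lemmas~\ref{tanh} and \ref{avg}}

\begin{proof}[Proof of Lemma~\ref{tanh}]
The function $\varphi(x)=(1-\tanh x)^2$ is decreasing, so we may take $a=\sqrt\eta$.
Let $x\sim\cN(\eta,\eta\sigma^2)$ and $T=\tanh x$.
The densities at $x$ and $-x$ have ratio $e^{2x/\sigma^2}$.
Hence
\[
E\bigl[T\bigm||x|\bigr]=|T|\tanh(|x|/\sigma^2)\ge T^2,
\]
with equality when $\sigma=1$.
Thus $E[\varphi(x)]=1-\iota(\eta)$ at $\sigma=1$.
For $\sigma\le1$,
\[
\frac{\partial E[\varphi(x)]}{\partial(\sigma^2)}=\frac\eta2E[\varphi''(x)]
=\eta E[(1-T^2)(1+2T-3T^2)]\ge\eta E[(1-T^2)^2]\ge0.\qedhere
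\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{avg}]
Subtracting a multiple of the identity, assume that $\lambda_1(G)=0$.
Let $W=(mp)^{-1/2}\sum_i\Xi_i$ and
\[
\Psi(G)=\inf_{\omega>0}\Bigl\{\omega+\frac tp\tr(\omega I-G)^{-1}\Bigr\}\in[0,2\sqrt t].
\]
We claim that, for every deterministic sequence with $\lambda_1(G)=0$,
\begin{equation}\label{edge}
\lambda_1(G+W)=\Psi(G)+o_P(1).
\end{equation}
The upper bound in the lemma follows at once, since $w^\top Gw\le0$.
For the lower bound, fix $q\in(0,1)$.
Replacing $\omega$ by $q\omega$ shows that $\Psi(qG)\le\Psi(G)/q$.
Applying \eqref{edge} to $G$ and to $qG$, we get
\[
(1-q)w^\top Gw\ge\lambda_1(\hat G)-\lambda_1(qG+W)-o_P(1)\ge-\frac{1-q}{q}\Psi(G)-o_P(1).
\]
Hence $\lambda_1(\hat G)+w^\top Gw\ge-2\sqrt t\,(1/q-1)-o_P(1)$, and we let $q\uparrow1$.

For Wigner noise and finitely many spikes, \eqref{edge} is the familiar formula of \citet{CDFF11}.
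We need it for our noise and for arbitrary $G$, so we give a proof.

\medskip\noindent\emph{Gaussian noise.}
Let $W_0$ be a centred Gaussian symmetric matrix with $E[(x^\top W_0x)(y^\top W_0y)]=2t\langle x,y\rangle^2/p$.
By Gaussian concentration, the largest eigenvalue of $G+W_0$, or of any principal submatrix, has variance $O(1/p)$.
On the unit sphere, the increments of $x^\top W_0x$ are dominated in $L^2$ by those of $2\sqrt{t/p}\,\langle g,x\rangle$, where $g\sim\cN_p(0,I)$.
By the Sudakov--Fernique inequality \citep[Section 7.2]{V18}, for every $\omega>0$,
\[
E[\lambda_1(G+W_0)]\le E\max_{\|x\|=1}\bigl\{x^\top Gx+2\sqrt{t/p}\,\langle g,x\rangle\bigr\}\le\omega+\frac tp\tr(\omega I-G)^{-1}.
\]

For the reverse inequality, rotation invariance allows us to take $G$ diagonal with $G_{11}=0$.
Fix $M>0$, and let $H$ be the submatrix of $G+W_0$ on the indices with $G_{ii}\ge-M$.
Along a subsequence, $t$ converges, $\lambda_1(H)$ converges in probability to a constant $z_0$, and the measure giving mass $1/p$ to each retained $G_{ii}$ converges weakly to a measure $\nu$ on $[-M,0]$.
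We write $t$ also for its limit.

Let $H'$ be $H$ without its first row and column.
The theorem of \citet{P72} states that, for non-real $z$, $p^{-1}\tr(zI-H')^{-1}$ converges in probability to the Stieltjes transform $\mathfrak g(z)$ of a finite measure, and that
\begin{equation}\label{pastur}
\mathfrak g(z)=\int\frac{\nu(dx)}{z-t\mathfrak g(z)-x}.
\end{equation}
Since $\lambda_1(H')\le\lambda_1(H)$, the convergence extends to real $z>z_0$.
For such $z$, the matrix $zI-H$ is positive definite with probability tending to one.
Its Schur complement $z-H_{11}-h^\top(zI-H')^{-1}h$ is then positive, where $h\sim\cN(0,tI/p)$ is independent of $H'$.
Taking limits gives $\omega(z):=z-t\mathfrak g(z)\ge0$.

The function $\omega(z)$ is strictly increasing on $(z_0,\infty)$, so it is positive there.
By continuity, \eqref{pastur} holds there too.
Therefore
\[
z=\omega(z)+t\int\frac{\nu(dx)}{\omega(z)-x}\ge\limsup\Psi(G)-\frac tM .
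\]
Recall that $\lambda_1(G+W_0)\ge\lambda_1(H)$.
Letting $z\downarrow z_0$ and then $M\to\infty$ proves \eqref{edge} for $W_0$.

\medskip\noindent\emph{General noise.}
We use Lindeberg's replacement method for a soft maximum, as in \citet{C05}.
By Bernstein's inequality and a net argument, $\|W\|$ and $\|W_0\|$ are $O_P(1)$.
Cover the unit sphere by at most $(C/\epsilon)^p$ closed subsets of diameter at most $\epsilon$.
In each of them choose a point maximizing $x^\top Gx$, and call the resulting set $\mathcal X$.
For fixed $\beta>0$, define
\[
\mathcal F(W)=\frac1{\beta p}\log\sum_{x\in\mathcal X}\exp\{\beta p\,x^\top(G+W)x\}.
\]
Whatever the norm of $G$,
\[
|\mathcal F(W)-\lambda_1(G+W)|\le2\epsilon\|W\|+\beta^{-1}\log(C/\epsilon),
\]
and likewise for $W_0$.
It thus suffices to compare $\mathcal F(W)$ and $\mathcal F(W_0)$ for fixed $\epsilon$ and $\beta$.

Replace the $\Xi_i$ one at a time by independent copies of $\sqrt p\,W_0$.
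Adding a summand $\Xi$ of either kind to the other $m-1$ changes $\mathcal F$ by $(\beta p)^{-1}\log(1+U)$, where
\[
1+U=\int e^{\kappa x^\top\Xi x}\,\pi(dx),\qquad \kappa=\beta\sqrt{p/m}\to0,
\]
and $\pi$ is a random probability measure on $\mathcal X$ independent of $\Xi$.
By Jensen's inequality and the $\psi_1$ bound, $\|U\|_{L^6}=O(\kappa)$ and $\|(1+U)^{-1}\|_{L^6}=O(1)$.
Also
\[
|\log(1+U)-U+U^2/2|\le|U|^3\max\{1,(1+U)^{-1}\}.
\]
Hence, for both kinds of summand,
\[
E[\log(1+U)]=t\kappa^2\Bigl(1-E\iint\langle x,y\rangle^2\pi(dx)\pi(dy)\Bigr)+o(\kappa^2),
\]
and $E[\log^2(1+U)]=O(\kappa^2)$, uniformly over the $m$ steps.
The means of $\mathcal F(W)$ and $\mathcal F(W_0)$ therefore differ by $o(m\kappa^2/p)=o(1)$.
By the Efron--Stein inequality, both variances are $O(m\kappa^2/p^2)=O(1/p)$.
This proves \eqref{edge}.
\end{proof}

\section{Concluding remarks}\label{sec:5}

We have determined the number of unlabelled observations needed to check the allometric extension model, up to constants in general and exactly when the signal is not weak and $1\ll n\ll m$.
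In the latter regime, the labels matter only because the covariance matrices may differ.

Several questions remain open.
Below the threshold of Theorem~\ref{sharp}, we exclude consistent tests but do not identify the limiting risk.
We do not know the exact constants when $\eta\to0$ or when $n$ is proportional to $m$.
Like \citet{KGT23}, we have assumed normal groups, equal weights and a known centre.
Finally, the numerical constants in \eqref{accept} were chosen for the proof, and practical use would require calibration.

\begin{thebibliography}{99}

\bibitem[Abbe et al.(2022)]{AFW22}
Abbe, E., Fan, J., Wang, K. (2022).
An $\ell_p$ theory of PCA and spectral clustering.
\textit{Ann. Statist.} \textbf{50}, 2359--2385.

\bibitem[Baik et al.(2005)]{BBP05}
Baik, J., Ben Arous, G., P\'ech\'e, S. (2005).
Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices.
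\textit{Ann. Probab.} \textbf{33}, 1643--1697.

\bibitem[Bartoletti et al.(1999)]{BFN99}
Bartoletti, S., Flury, B.~D., Nel, D.~G. (1999).
Allometric extension.
\textit{Biometrics} \textbf{55}, 1210--1214.

\bibitem[Capitaine et al.(2011)]{CDFF11}
Capitaine, M., Donati-Martin, C., F\'eral, D., F\'evrier, M. (2011).
Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices.
\textit{Electron. J. Probab.} \textbf{16}, 1750--1792.

\bibitem[Chatterjee(2005)]{C05}
Chatterjee, S. (2005).
A simple invariance theorem.
arXiv:math/0508213.

\bibitem[Chen and Qin(2010)]{CQ10}
Chen, S.~X., Qin, Y.-L. (2010).
A two-sample test for high-dimensional data with applications to gene-set testing.
\textit{Ann. Statist.} \textbf{38}, 808--835.

\bibitem[Davis et al.(2021)]{DDW21}
Davis, D., D\'iaz, M., Wang, K. (2021).
Clustering a mixture of Gaussians with unknown covariance.
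arXiv:2110.01602.

\bibitem[Flury(1997)]{F97}
Flury, B. (1997).
\textit{A First Course in Multivariate Statistics}.
Springer, New York.

\bibitem[Hardt and Price(2015)]{HP15}
Hardt, M., Price, E. (2015).
Tight bounds for learning a mixture of two Gaussians.
In \textit{Proceedings of the 47th ACM Symposium on Theory of Computing}, 753--760.

\bibitem[Huang and Gu(2025)]{HG25}
Huang, C., Gu, Y. (2025).
Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates.
arXiv:2502.02580.

\bibitem[Ingster and Suslina(2003)]{IS03}
Ingster, Yu.~I., Suslina, I.~A. (2003).
\textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, New York.

\bibitem[Janson(1997)]{J97}
Janson, S. (1997).
\textit{Gaussian Hilbert Spaces}.
Cambridge University Press, Cambridge.

\bibitem[Kawamoto et al.(2023)]{KGT23}
Kawamoto, K., Goto, Y., Tsukuda, K. (2023).
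Spectral clustering algorithm for the allometric extension model.
arXiv:2309.06264.

\bibitem[Lam(2016)]{L16}
Lam, C. (2016).
Nonparametric eigenvalue-regularized precision or covariance matrix estimator.
\textit{Ann. Statist.} \textbf{44}, 928--953.

\bibitem[Ndaoud(2022)]{N22}
Ndaoud, M. (2022).
Sharp optimal recovery in the two component Gaussian mixture model.
\textit{Ann. Statist.} \textbf{50}, 2096--2126.

\bibitem[Onatski et al.(2013)]{OMH13}
Onatski, A., Moreira, M.~J., Hallin, M. (2013).
Asymptotic power of sphericity tests for high-dimensional data.
\textit{Ann. Statist.} \textbf{41}, 1204--1231.

\bibitem[Paindaveine et al.(2020)]{PRV20}
Paindaveine, D., Remy, J., Verdebout,, T. (2020).
Testing for principal component directions under weak identifiability.
\textit{Ann. Statist.} \textbf{48}, 324--345.

\bibitem[Pastur(1972)]{P72}
Pastur, L.~A. (1972).
On the spectrum of random matrices.
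\textit{Theoret. and Math. Phys.} \textbf{10}, 67--74.

\bibitem[Perry et al.(2018)]{PWBM18}
Perry, A., Wein, A.~S., Bandeira, A.~S., Moitra, A. (2018).
Optimality and sub-optimality of PCA I: spiked random matrix models.
\textit{Ann. Statist.} \textbf{46}, 2416--2451.

\bibitem[Tsukuda and Matsuura(2023)]{TM23}
Tsukuda, K., Matsuura, S. (2023).
High-dimensional hypothesis testing for allometric extension model.
\textit{J. Multivariate Anal.} \textbf{197}, 105208.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018).
\textit{High-Dimensional Probability}.
Cambridge University Press, Cambridge.

\bibitem[Verzelen and Arias-Castro(2017)]{VA17}
Verzelen, N., Arias-Castro, E. (2017).
Detection and feature selection in sparse mixture models.
\textit{Ann. Statist.} \textbf{45}, 1920--1950. Numbering refers to arXiv:1405.1478.

\end{thebibliography}
\end{document}
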